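\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tf}{\widetilde{T}}
\newcommand{\ef}{\tilde{f}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\dist}{\mathrm{dist}}

\title{Unconditional Risk Bounds for CART Classifiers in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a margin condition, CART is known to select a nearly optimal subtree of its greedily grown maximal tree. We study whether this tree contains a good subtree, for two independent continuous covariates. If the Bayes classifier is any decision tree and the noise level is a positive constant on each of its two decision regions, the unmodified algorithm has loss at most $N^{-1+o(1)}$ with high probability. The exponent is minimax optimal. No impurity decrease condition is needed: the result covers the exclusive or and checkerboards, for which the first cuts are chosen by the noise alone.\\
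The margin condition by itself is not sufficient. For every margin and every $\eps>0$, there is a distribution whose Bayes classifier is a single cut and for which every pruned subtree has loss at least $N^{-\eps}$.
\end{abstract}

\noindent{\it Keywords}: Classification, CART, Greedy Growing, End Cuts, Margin.\\
{\it MSC classification}: 62H30, 62G20.

\section{Introduction}

The CART algorithm of Breiman, Friedman, Olshen and Stone \cite{BFOS} builds a classifier in three steps. It grows a large tree $T_{max}$ by greedy cuts, prunes it with a penalty proportional to the number of leaves, and chooses one of the pruned trees on a test sample. Gey \cite{Gey} validated the last two steps under a margin condition. Up to logarithms, she bounds the loss of the final classifier by the best compromise between bias and $|\Tf|/(hN)$ among the subtrees $T$ of $T_{max}$, where $|\Tf|$ is the number of leaves, $h$ the margin and $N$ the sample size. These bounds are conditional on $T_{max}$, and she leaves the analysis of the growing step as the problem to be solved in order to obtain unconditional ones.

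The basic instance of this problem is that of a Bayes classifier which is itself a decision tree. A search over all trees then achieves the rate $1/N$ up to a logarithm. Does CART? The usual reason for doubt is the first example of \cite{Gey}, which in the plane is the exclusive or (XOR). There the label is independent of each covariate taken alone, so the greedy criterion sees only noise at the root. The same example is the usual argument for pruning rather than stopping, since a worthless cut may prepare a useful one. However, every worthless cut costs a leaf, so the rate depends on how many of them are made.

Existing results do not address this situation. Those of Scott and Nowak \cite{SN}, Blanchard {\it et al.} \cite{BSRM}, Gey and Mary-Huard \cite{GMH} and Xu {\it et al.} \cite{XGT} concern globally optimized trees. For greedy trees, Scornet {\it et al.} \cite{SBV} and Klusowski and Tian \cite{KT} treat additive models. Chi {\it et al.} \cite{CVFL}, Mazumder and Wang \cite{MW} and Xu {\it et al.} \cite{XCT} obtain rates under the sufficient impurity decrease condition, which requires that every cell have a cut removing a fixed proportion of its residual variation. Both assumptions exclude XOR. Blum {\it et al.} \cite{BHMM} prove consistency for a pure interaction by adding random cuts to the algorithm. On the negative side, Devroye {\it et al.} \cite[Chapter 20]{DGL} discuss planar examples on which greedy cuts behave badly, and Tan {\it et al.} \cite{TKB} show that, with $d$ binary covariates, greedy trees need a sample of size exponential in $d$ to learn XOR.

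We prove that, with two independent continuous covariates and constant noise levels, CART attains the rate $N^{-1+o(1)}$ for every decision tree. We also prove that this fails if the noise is only required to satisfy the margin condition.

The positive result relies on end-cut preference, the tendency of CART to cut near the border of a node which carries no signal \cite{BFOS,CKT}. Ishwaran \cite{Ish} argued that this tendency can be useful because it preserves the sample size. For a single cut it follows from the law of the iterated logarithm, or from the theorem of Darling and Erd\H{o}s \cite{DE}. Our task is to control a long sequence of such cuts, all chosen on the same observations.

\bigskip

Section \ref{sec:cart} describes the algorithm and Section \ref{sec:ass} the assumptions. Section \ref{sec:risk} states Theorems \ref{th:main} and \ref{th:low}, followed by Proposition \ref{pr:grow} on the growing step and Proposition \ref{pr:prune} on the other two steps. Open questions are given in Section \ref{sec:ccl} and proofs in Section \ref{sec:proofs}.

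\section{Classification with CART}\label{sec:cart}

\subsection{Binary classification}

We observe $N$ independent copies of $(X,Y)$, where $X=(X^1,X^2)\in\mathbb{R}^2$ and $Y\in\{0,1\}$. Let $\eta(x)=\PP(Y=1\mid X=x)$ and let $f^*=\mathbf{1}_{\eta\geq1/2}$ be the Bayes classifier. The loss of a classifier $f$ is
$$l(f^*,f)=\PP(f(X)\neq Y)-\PP(f^*(X)\neq Y)=\E\left[|2\eta(X)-1|\mathbf{1}_{f(X)\neq f^*(X)}\right].$$

\subsection{The CART algorithm}

\paragraph{Growing} The nodes are rectangles. Write $\#R$ for the number of observations of the growing sample in $R$, and $\bar Y_R$ for the mean of their labels. An axis-parallel cut of $R$ into $A$ and $B$ has {\it gain}
\begin{equation}\label{eq:gain}
\hat G(R;A)=\frac{\#A\,\#B}{\#R}(\bar Y_A-\bar Y_B)^2=\frac{\#R}{\#A\,\#B}\Big(\sum_{X_i\in A}(Y_i-\bar Y_R)\Big)^2,
\end{equation}
or $0$ if $\#A\,\#B=0$. The gain is proportional to the decrease of the Gini impurity. Every node containing both labels is split by a cut of maximal gain $\hat\Gamma(R)$, and the result is $T_{max}$. Ties may be broken in any way. The threshold may lie anywhere between the two observations it separates; the usual choice is their midpoint.

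\paragraph{Pruning} We write $T\preceq T_{max}$ for a pruned subtree and $\F_T$ for the set of classifiers which are constant on its leaves. Let $P_{n'}$ be the misclassification rate on a pruning sample of size $n'$, and let $\hat f_T$ minimize it on $\F_T$. For a temperature $\alpha\geq0$, $T_\alpha$ is the smallest minimizer of
$$P_{n'}(\hat f_T)+\alpha|\Tf|/n'.$$
The pruning algorithm computes a nested sequence $T_1\succ\dots\succ T_K$ which contains every $T_\alpha$ \cite[Chapter 10]{BFOS}.

\paragraph{Final selection} The CART classifier $\ef$ is the $\hat f_{T_k}$ making the fewest errors on an independent test sample of size $n_t$.

\section{Methods, Notations and Assumptions}\label{sec:ass}

\subsection{Methods and notations}

The growing sample has size $n$. We consider both methods of \cite{Gey}: in M1 the pruning sample is independent of the growing sample, and in M2 the two coincide. Each of $n$, $n'$ and $n_t$ is at least $\rho N$, for a fixed $\rho>0$. For both methods, performance is measured by the population loss $l$.

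\subsection{Assumptions}

The margin assumption is that of Massart and N\'ed\'elec \cite{MN}.
\begin{description}
\item[MA$(h)$] $|2\eta(X)-1|\geq h$ almost surely.
\end{description}
It gives $l(f^*,f)\geq h\,\PP(f(X)\neq f^*(X))$. For $\gamma>0$ and $0<\eta_0<1/2<\eta_1<1$, the tree model is the following.
\begin{description}
\item[TM$(\gamma,\eta_0,\eta_1)$] The variables $X^1$ and $X^2$ are independent and have continuous distribution functions. Each axis is divided into intervals of probability at least $\gamma$, and $f^*$ is constant on every product of two such intervals. Moreover $\eta=\eta_0$ on $\{f^*=0\}$ and $\eta=\eta_1$ on $\{f^*=1\}$.
\end{description}
This model satisfies MA$(h)$ with $h=\min(1-2\eta_0,2\eta_1-1)$. Every decision tree has the required form for some $\gamma$, as one sees by extending its cuts into a grid. There is no restriction on the pattern of labels. In particular the two examples of \cite{Gey}, in dimension two and with positive noise, are covered.

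\section{Risk Bounds}\label{sec:risk}

Our main result concerns the complete algorithm.

\begin{theorem}\label{th:main}
Let $\eps>0$. There exist $c>0$ and $N_0$, depending only on $\eps,\gamma,\eta_0,\eta_1$ and $\rho$, such that the following holds for both M1 and M2. For every distribution satisfying {\rm TM}$(\gamma,\eta_0,\eta_1)$ and every $N\geq N_0$,
$$\PP\left(l(f^*,\ef)\leq N^{-1+\eps}\right)\geq1-N^{-c}.$$
\end{theorem}

The assumption on the noise cannot be replaced by the margin assumption.

\begin{theorem}\label{th:low}
Let $h\in(0,1)$ and $\eps>0$, and let thresholds be placed at midpoints. There is a distribution satisfying {\rm MA}$(h)$, with $X$ uniform on $[0,1]^2$ and $f^*(x)=\mathbf{1}_{x^1\leq q}$ for some $q\in(0,1)$, such that
$$\PP\Big(\inf_{T\preceq T_{max}}\ \inf_{f\in\F_T}l(f^*,f)\geq N^{-\eps}\Big)\longrightarrow1\qquad\text{as }N\to\infty.$$
\end{theorem}

\paragraph{Optimality of the exponent} Let $\gamma\leq1/3$, take $X$ uniform, and consider the single cuts at $1/2$ and $1/2+1/(2N)$. The two sample distributions are at total variation distance at most $1/2$, and every classifier has loss at least $h/(4N)$ under one of them. Hence no procedure has an exponent better than $1$ over the model.

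\paragraph{Cuts without signal} Uniform concentration controls gains only above a level of order $\log N$, and the stopping rule analyzed in \cite{XCT} halts at that level. For XOR it halts at the root. Removing $k$ observations at the border creates a population gain of order $k^2/N$, so concentration alone leaves room for about $\sqrt N$ worthless cuts. Proposition \ref{pr:grow} shows that there are only $N^{o(1)}$.

\paragraph{Role of the margin} The distribution of Theorem \ref{th:low} is obtained from the tree model with $\eta_0=(1-h)/2$ and $\eta_1=(1+h)/2$ by removing all the label noise on part of the square. Thus cleaner labels can bring the exponent of CART from $1$ down to nearly $0$. The conditional bounds of \cite{Gey} hold in both cases, and the difference lies entirely in $T_{max}$.

\subsection{Validation of the growing algorithm}

\begin{proposition}\label{pr:grow}
Assume {\rm TM}$(\gamma,\eta_0,\eta_1)$ and let $\eps>0$. For $n\geq n_0$, with probability at least $1-n^{-c}$, there is a subtree $T\preceq T_{max}$ such that
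$$|\Tf|\leq n^{\eps}\qquad\text{and}\qquad\inf_{f\in\F_T}l(f^*,f)\leq n^{-1+\eps}.$$
Here $c>0$ and $n_0$ depend only on $\eps,\gamma,\eta_0,\eta_1$.
\end{proposition}

The proof has three parts. Along a branch, only polylogarithmically many cuts are dictated by the signal (Lemma \ref{lem:signal}). Next, the noise cannot support a long chain of adjacent cuts whose gains all exceed a large constant $\lambda$ (Lemma \ref{lem:chain}). Finally, every node which matters offers a cut of gain at least $\lambda$ (Lemma \ref{lem:noise}).

The last part is the delicate one. A random walk has exceptional starting points from which the law of the iterated logarithm fails, analogous to the slow points of Brownian motion \cite{Kah}. We have to show that the sides of the nodes avoid them, although these sides depend on the data.

\subsection{Pruning and final selection}

The next statement is a variant of the bounds of \cite{Gey}. We include its short proof because we need the population loss for M2.

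\begin{proposition}\label{pr:prune}
Assume {\rm TM}$(\gamma,\eta_0,\eta_1)$. There is a constant $C=C(\gamma,\eta_0,\eta_1,\rho)$ such that, for both methods, with probability at least $1-C/N$,
$$l(f^*,\ef)\leq C\inf_{T\preceq T_{max}}\Big\{\inf_{f\in\F_T}l(f^*,f)+\frac{|\Tf|\log N}{N}\Big\}.$$
\end{proposition}

\section{Concluding Remarks}\label{sec:ccl}

In the planar tree model, greedy growing costs nothing in the exponent, even when there is no marginal signal. Under the margin condition alone, it may cost almost the whole exponent.

Theorem \ref{th:main} has two limitations. It is a bound in probability, and the constant $c$ is too small to give the same rate in expectation. It is also restricted to two covariates. In the plane, the nodes which hide a signal all contain a vertex of the grid, so they lie on a bounded number of branches. In higher dimension, a cut along an irrelevant covariate turns one such node into two. We do not know whether the rate $N^{-1+o(1)}$ holds in every fixed dimension.

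\section{Proofs}\label{sec:proofs}

Applying the marginal distribution functions, we may assume that $X$ is uniform on $[0,1]^2$. Length and area are denoted by $|\cdot|$. We write $\G$ for the set of grid points, including $0$ and $1$, on the axis under consideration. Fix $\delta\in(0,1/25)$ and put
$$L=\log n,\qquad\om=n^{-\delta},\qquad\sigma=\om^3 .$$
The constants $c,C>0$ depend only on $\delta,\gamma,\eta_0,\eta_1,\rho$, and $n$ is large in terms of these parameters. A number is {\it polylogarithmic} if it is at most $L^C$. Statements about one axis or one side of a rectangle are also used for the others.

For a set $R$, let $m(R)=n|R|$, let $\bar\eta_R$ be the mean of $\eta$ on $R$ (zero if $|R|=0$), and put
$$W(R)=\sum_{X_i\in R}(Y_i-\bar\eta_R),\qquad \Delta(R)=|\#R-m(R)|+\Big|\sum_{X_i\in R}Y_i-n\int_R\eta\Big|.$$
Then $|W|\leq\Delta$. The population gain of a cut of $R$ into $A$ and $B$, with $u=|A|/|R|$, is
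\begin{equation}\label{eq:pop}
G(R;A)=\frac{m(A)m(B)}{m(R)}(\bar\eta_A-\bar\eta_B)^2=m(R)\frac{u}{1-u}(\bar\eta_A-\bar\eta_R)^2 .
\end{equation}
Its supremum over all cuts is $\Gamma(R)$.

\subsection{Uniform bounds}

The first lemma is standard; compare \cite{MW,XCT}.

\begin{lemma}\label{lem:conc}
For any function $\eta$, the following hold on an event $\Omega_0$ of probability at least $1-1/n$.
\begin{enumerate}[(i)]
\item $\Delta(R)\leq C(\sqrt{m(R)L}+L)$ for every rectangle $R$.
\item $|\hat G(R;A)^{1/2}-G(R;A)^{1/2}|\leq C\sqrt L$ for every cut of every rectangle.
\item $|W(R)-W(R')|\leq C(\sqrt{m(R\triangle R')L}+L)$ whenever $R$ and $R'$ are unions of at most two rectangles.
\end{enumerate}
\end{lemma}

\begin{proof}
For rectangles whose coordinates are multiples of $1/n$, (i) follows from Bernstein's inequality and a union bound. Any other rectangle lies between two of these whose areas differ by $O(1/n)$.

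For (ii), let $A$ be the smaller part and $a=m(A)$. If $a\leq C'L$, both gains are $O(L)$. Otherwise, for $C'$ large, the three counts in \eqref{eq:gain} equal their means up to factors $1+O(\sqrt{L/a})$, and $\bar Y_A-\bar\eta_A$ and $\bar Y_B-\bar\eta_B$ are $O(\sqrt{L/a})$. The claim follows since $m(A)m(B)/m(R)\leq a$.

For (iii), we have
$$|W(R)-W(R')|\leq\Delta(R\setminus R')+\Delta(R'\setminus R)+|\bar\eta_R-\bar\eta_{R'}|\,\Delta(R)$$
and $|\bar\eta_R-\bar\eta_{R'}|\leq\min(1,|R\triangle R'|/|R|)$. It remains to apply (i).
\end{proof}

On $\Omega_0$, the cut chosen by CART therefore satisfies
\begin{equation}\label{eq:near}
G(R;A)^{1/2}\geq\Gamma(R)^{1/2}-C\sqrt L .
\end{equation}

\subsection{Cuts dictated by the signal}

The grid divides a node into {\it columns}, {\it rows} and {\it blocks}, the blocks being the intersections of columns with rows. We use the following terms.
\begin{itemize}
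\item A node $R$ is {\it active} if $m(R\cap\{f^*=y\})>\om^{-22}$ for both $y=0$ and $y=1$. Ancestors of active nodes are active. On $\Omega_0$, active nodes contain both labels and are split.
\item An active node is {\it strong} if $\Gamma(R)>\om^{-9}$, and {\it weak} otherwise.
\item A {\it step} goes from a node $R$ to one child, and {\it removes} the other child $A$. Let $E$ be the end column or end row of $R$ on the side of $A$, which may be all of $R$. The step is {\it thin} if $|A|\leq|E|/L^2$.
\end{itemize}
Part (i) below is a quantitative form of the known fact that binary segmentation cuts near change points \cite{Ven}.

\begin{lemma}\label{lem:signal}
The following hold on $\Omega_0$.
\begin{enumerate}[(i)]
\item Suppose that the cut of a strong node divides its side $I$ at $x$ into $I_1$ and $I_2$. Then a grid point interior to $I$ lies within $\om^2\min(|I_1|,|I_2|)$ of $x$.
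\item For a thin step, $\Gamma(R)\leq CL$ and $G(R;A)\leq C/L$.
\item A path from the root contains at most $CL^3$ steps which are not thin.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rescale $I$ to $[0,1]$, with the cut at $u\leq1/2$. The square root of the population gain at $v$ has the form $|S(v)|/\psi(v)$, where $\psi(v)=\sqrt{v(1-v)}$ and $S$ is affine between grid points. Thus $|S|\leq\Gamma(R)^{1/2}\psi$. Let $a$ be the smaller of $u$ and the distance from $u$ to the rescaled grid. Since $\psi''=-1/(4\psi^3)$,
$$|S(u)|\leq\Gamma(R)^{1/2}\,\frac{\psi(u-a)+\psi(u+a)}2\leq\Gamma(R)^{1/2}\psi(u)\Big(1-\frac{a^2}{24u^2}\Big).$$
By \eqref{eq:near}, $a/u\leq C(L/\Gamma(R))^{1/4}\leq\om^2$.

(ii) As $\bar\eta_A=\bar\eta_E$, \eqref{eq:pop} gives $G(R;A)\leq\Gamma(R)/L^2$, the gain being zero if $E=R$. Now use \eqref{eq:near}.

(iii) Consider the steps which remove a piece on the left, while the left side stays in one grid interval. During this time the area of the left column never increases, and each such step which is not thin multiplies it by at most $1-L^{-2}$. After $\lceil L^3\rceil$ of them, the column has area at most $1/n$ and contains at most $CL$ observations. Each further step on the left removes one at least. We conclude by summing over grid intervals and over the four sides.
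\end{proof}

\subsection{Chains of cuts dictated by the noise}

Call a rectangle $A$ {\it deviant} if it contains an observation and
$$\Delta(A)\geq\tfrac14\sqrt{\lambda\max(1,m(A))}.$$

\begin{lemma}\label{lem:chain}
There is a constant $\lambda=\lambda(\delta)\geq2$ such that the following holds with probability at least $1-2/n$. Let $U_1,\dots,U_M$ be intervals placed end to end. Let $J_0$ be an interval whose ends are multiples of $1/n$, and let $J_1,\dots,J_M\subset J_0$ be intervals of length at least $|J_0|/4$. If all the rectangles $U_i\times J_i$ are deviant, then $M\leq CL^2n^{\delta/2}$.
\end{lemma}

\begin{proof}
Fix $J_0$ and multiply lengths on the first axis by $n|J_0|$, so that the total length is at most $n$. For integers $0\leq j\leq\log_2(2n)$ and $0\leq k\leq n$, the {\it window} of level $j$ and index $k$ is the part of $[k2^j,(k+2)2^j]\times J_0$ inside the square. It is {\it bad} if it contains a rectangle $A$ with $\Delta(A)\geq\sqrt{\lambda2^j}/12$.

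Suppose first that the sample size is Poisson with mean $n$. For a class of sets of bounded VC-dimension, the expected maximal deviation of the counts of $r$ independent points is $O(\sqrt r)$ \cite[Chapters 3 and 4]{DL}. Conditioning on the number of points in a window gives $\E\sup_A\Delta(A)=O(2^{j/2})$. So a window is bad with probability at most $p_0=C_0/\sqrt\lambda$, where $C_0$ is absolute. Windows of one level whose indices have the same parity are independent. Hence those with indices $k_1<\dots<k_r$ are all bad with probability at most $p_0^{r/2}$.

Give this sequence the weight $\prod_{i<r}\frac12(k_{i+1}-k_i)^{-2}$. Since $\sum_{g\geq1}1/(2g^2)<1$, the weights of all sequences add up to $O(n)$. Outside an event of probability $O(n^{-6})$, no sequence for which $p_0^{r/2}$ is less than $n^{-7}$ times its weight consists of bad windows. Every sequence of bad windows of level $j$ then satisfies
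\begin{equation}\label{eq:kraft}
\frac r2\log\frac1{p_0}\leq7L+r\log2+2\sum_{i<r}\log(k_{i+1}-k_i).
\end{equation}
A union bound over $J_0$ and $j$ costs a factor $O(n^2L)$, and conditioning the sample size to be $n$ costs $O(\sqrt n)$. We may thus assume that $\Omega_0$ and all the inequalities \eqref{eq:kraft} hold for the actual sample.

Now take a chain as in the statement. The level of a piece $U$ is the least $j\geq0$ with $|U|\leq2^j$. Its index is the integer part of its left end divided by $2^j$. The corresponding window contains the deviant rectangle, so it is bad. Let $M_j$ be the number of distinct indices at level $j$. There are at most $2M_j$ pieces of level $j\geq1$. The pieces of level $0$ have total length at most $2M_0$, and there are at most $CLM_0$ of them, since each contains an observation.

Let $k<k'$ be consecutive indices at level $j$. The pieces between the last piece of index $k$ and the first piece of index $k'$ have total length at least $(k'-k-2)2^j$. So $k'-k\leq2\prod(1+2^{-j}|U|)$, the product being over these pieces. With $\Lambda=\frac12\log(1/p_0)-3\log2$, inequality \eqref{eq:kraft} gives
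$$\Lambda M_j\leq7L+2\sum_{i=1}^M\log(1+2^{-j}|U_i|)\leq7L+8\sum_{i\geq0}M_i\log(1+2^{i-j}).$$
Put $\theta=\delta/2$ and $K_\theta=\sum_{k\in\mathbb{Z}}2^{k\theta}\log(1+2^{-k})<\infty$. Multiplying by $2^{j\theta}$ and summing over $j$, we get
$$\Lambda\sum_j2^{j\theta}M_j\leq CLn^\theta+8K_\theta\sum_i2^{i\theta}M_i .$$
Choose $\lambda$ so that $\Lambda\geq8K_\theta+1$. Then $\sum_jM_j\leq CLn^\theta$, which proves the lemma.
\end{proof}

From now on $\lambda$ is this constant.

\subsection{Geometry of weak nodes}

Let $R=I\times J$ be a weak node and $p$ the mean of $f^*$ on $R$. A column or row is {\it wide} if its area is at least $\sigma|R|$. Only the end columns and end rows can fail to be wide. By \eqref{eq:pop}, the integral of $f^*-p$ over any column or row is at most $C|R|\sqrt{\Gamma(R)/m(R)}\leq\sigma^2|R|$ in absolute value. Therefore
\begin{equation}\label{eq:flat}
\text{the mean of $f^*$ on a wide column or wide row is within $\sigma$ of $p$.}
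\end{equation}
We call $R$ {\it lopsided} if $\min(p,1-p)\leq3\sigma$, and {\it balanced} otherwise. In a balanced node, \eqref{eq:flat} shows that
\begin{equation}\label{eq:both}
\text{each wide column takes both values on wide rows, and conversely.}
\end{equation}
Indeed a column on which $f^*$ vanishes in all wide rows has mean less than $2\sigma$, and the other cases are symmetric. Finally, put
$$\D_k=\Big\{\sum_{g\in\G}z_g\,g\ ;\ z_g\in\mathbb{Z},\ |z_g|\leq k\Big\},\qquad\D=\D_{\lceil L^4\rceil}\cap[0,1].$$
The set $\D$ is deterministic and has polylogarithmic size.

\begin{lemma}\label{lem:shape}
Let $R=I\times J$ be a weak node.
\begin{enumerate}[(i)]
\item A vertex of the grid is interior to $R$. If $R$ is lopsided, an end of $I$ is within $\om|I|$ of $\G$.
\item If $R$ is balanced, it has no lopsided ancestor.
\item If $R$ is balanced and $x,y$ are the ends of $I$, in either order, then $\dist(x,\D_{k+4})\leq\dist(y,\D_k)+2\sigma$ for all $k$.
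\item A thin step from a balanced node to a weak node moves a side by at most $4\sigma$.
\item If $R$ is balanced and $s$ is the only grid point interior to $I$, then $I$ is {\rm centred}: its midpoint is within $\sigma|I|$ of $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a block {\it heavy} if $n$ times its area is at least $\om^{-16}$. The intersection of a wide row and a wide column is heavy.

(i) For balanced nodes, use \eqref{eq:both}. Let $R$ be lopsided, say with $p\leq3\sigma$. Since $R$ is active, it has a heavy block where $f^*=1$. Take any such block, with relative width $w$ and relative height $v$. If $v\geq\om$, then $w\leq3\om^2$, so the block lies in an end column. Cutting off this column has population gain at least
$$c\,m(R)\,w(v-p)^2\geq c'\om^{-16}v\geq c'\om^{-15},$$
which contradicts weakness. Hence $v<\om$, and likewise $w<\om$. So the block lies in a corner of $R$, and (i) follows.

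(ii) Suppose that an ancestor $R'$ is lopsided, with $1$ as its minority value. By \eqref{eq:both}, $R$ has two heavy blocks of value $1$ in different rows and different columns. By the proof of (i), they lie in opposite corners of $R'$, so the height of $R$ is at least $1-2\om$ times that of $R'$. The tallest row of $R$ also contains a heavy block of value $1$. Its height relative to $R'$ is at least $\gamma/2>\om$, a contradiction.

(iii) If the column at $x$ is not wide, $x$ is within $\sigma$ of $\G$. Otherwise choose ordinates $b,b'$ in two wide rows where this column takes the values $1$ and $0$, and put
$$\Phi(z)=\int_0^z\big(f^*(u,b)-f^*(u,b')\big)\,du .$$
By \eqref{eq:flat}, $|\Phi(x)-\Phi(y)|\leq2\sigma|I|$. On each closed grid interval, $\Phi(z)=ez+d$ with $e\in\{-1,0,1\}$ and $d\in\D_2$. On the column at $x$ we have $e=1$. So $x$ is within $2\sigma$ of $ey+d'$, for some $e\in\{-1,0,1\}$ and $d'\in\D_4$.

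(iv) Let the step move $x$ to $x'$, which lies in the same column. The claim is clear if this column is not wide. Otherwise take $\Phi$ as above. The child is weak and has the same wide rows, so $|\Phi(x')-\Phi(y)|\leq2\sigma$. Thus $|x-x'|=|\Phi(x)-\Phi(x')|\leq4\sigma$.

(v) There are two columns. By \eqref{eq:both}, some wide row has values $(1,0)$ and another has values $(0,1)$. By \eqref{eq:flat}, the two widths differ by at most $2\sigma|I|$.
\end{proof}

The next lemma shows that a weak node has a side near a deterministic point, except in one configuration, in which we can identify the cut that created the side.

\begin{lemma}\label{lem:loc}
On $\Omega_0$, let $R=I\times J$ be a weak node of depth at most $1/\om$, and let $(s,t)$ be a grid vertex interior to $R$. Up to exchanging and reflecting the axes, one of the following holds, where $x$ is the left end of $I$.
\begin{enumerate}[(A)]
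\item $\dist(x,\D)\leq6\om|I|$.
\item $|I|\leq\om$, $|J|\leq\om$, and an ancestor $I'\times J'$ is cut at an abscissa $x'$ with
$$|x'-x|\leq6\om^2|I|,\qquad|I|/3\leq s-x'\leq|I| .$$
Moreover $I'\supset[s-\gamma,s]$, $|J'|\geq\gamma$, and both ends of $J'$ are within $6\om^2$ of $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
A lopsided node satisfies (A). Let $R$ be balanced, so that its ancestors are strong or balanced.

Call a step on the path to $R$ {\it tiny} if it is thin and leads to a weak node. By Lemma \ref{lem:signal}(ii), thin steps start from weak nodes. A thin step which is not tiny is therefore followed by a step which is not thin. So at most $CL^3$ steps are not tiny.

We claim that after $i$ steps, of which $k$ are not tiny, each of the two intervals defining the node has an end within $\om^2+4\sigma i$ of $\D_{1+4k}$. This is true at the root. A step from a strong node creates an end within $\om^2$ of $\G$. A tiny step moves an end by at most $4\sigma$. Any other step starts from a balanced node; Lemma \ref{lem:shape}(iii) then controls both ends, and one of them is kept. This proves the claim. One more use of Lemma \ref{lem:shape}(iii) shows that
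\begin{equation}\label{eq:anchor}
\text{all four sides of each balanced node of the path are within $6\om^2$ of $\D$.}
\end{equation}
Thus (A) holds unless $|I|\leq\om$ and $|J|\leq\om$, which we now assume. Then $I$ and $J$ are centred.

List the distinct horizontal intervals along the path as $[0,1]=I_0\supset\dots\supset I_r=I$. Suppose that $I_j$ is centred at $s$ and $|I_j|\leq2\om$. Both its ends are at distance at least $|I_j|/3$ from $\G$. By Lemma \ref{lem:signal}(i), the node whose cut produced $I_j$ is not strong, so it is balanced. If $s$ is the only grid point interior to $I_{j-1}$, then $I_{j-1}$ is centred. As it shares an end with $I_j$, we get $|I_{j-1}|\leq(1+5\sigma)|I_j|$.

Since $(1+5\sigma)^{1/\om}\leq1+6\om^2$, this argument can be iterated backwards from $I_r$, and it cannot reach $I_0$. So we find a balanced ancestor whose horizontal interval has at least two interior grid points, and whose child on the path has width at most $(1+6\om^2)|I|$.

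The same holds for the vertical intervals. Take the earlier of these two ancestors, say the one just described, and write it $I'\times J'$. Then $J'$ contains two grid points, so $|J'|\geq\gamma$. After a reflection, the cut $x'$ is the left end of the child. The right end of $I'$ is then within $2\om$ of $s$, so $I'$ contains the grid interval to the left of $s$. Together with \eqref{eq:anchor}, this gives (B).
\end{proof}

\subsection{The noise provides a cut}

We need a classical ballot estimate.

\begin{lemma}\label{lem:ballot}
Let $(S_k)$ be a random walk with independent, identically distributed, centred steps bounded by $1$, of variance at least $v>0$. For $\beta\geq1$ and $0<\mu\leq1$,
$$\PP\left(S_k\leq\beta+\mu k\ \text{ for all }k\leq\lceil\mu^{-2}\rceil\right)\leq C_v\,\beta\mu .$$
\end{lemma}

\begin{proof}
Put $a=v/(4\mu)$. We may assume that $\beta\leq a$. Let $V_k=S_k-\mu k$ and let $\tau$ be its exit time from $[-a,\beta]$. The process $(\beta+2-V_k)(a+2+V_k)$ is nonnegative up to time $\tau$. Before $\tau$, its drift is at most $\mu(a+\beta)-v\leq-v/2$. Hence $\E\tau\leq18\beta a/v$. Wald's identity gives $-\mu\E\tau\leq\beta+2-a\,\PP(V_\tau<-a)$. So both $\PP(V_\tau<-a)$ and $\PP(\tau>\mu^{-2})$ are $O(\beta\mu)$, and the event in the statement is contained in the union of these two events.
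\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-n^{-c}$, every weak node $R$ of depth at most $1/\om$ satisfies $\hat\Gamma(R)\geq\lambda$.
\end{lemma}

\begin{proof}
Let $\Omega_X\supset\Omega_0$ be the event that the bound of Lemma \ref{lem:conc}(i) holds for $|\#R-m(R)|$, for all rectangles. It depends only on the covariates.

\smallskip
\noindent{\it A family of unlikely events.} Let $\mathcal J$ be the family of intervals $[t-iv,t+i'v]\subset[0,1]$, where $t\in\G$, $v\in[1/n,1]$ is a power of $2$, and $0\leq i,i'\leq2L^2$ are integers. It has polylogarithmic size. Take $J^\circ\in\mathcal J$, a power of two $u$ with $nu|J^\circ|\geq\om^{-21}$, and $z\in[0,1-u]$. For $1\leq j\leq\frac\delta2\log_2n$, put
$$U_j=(z+2^{-j}u,\ z+2^{1-j}u],\qquad b_j=n|U_j||J^\circ|\geq\om^{-20},$$
and let $U_j^-$, $U_j^+$ be the two halves of $U_j$. For a constant $C_1$ fixed below, let $Q(z,u,J^\circ)$ be the event that
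$$|W(U_j^+\times J^\circ)-W(U_j^-\times J^\circ)|\leq C_1\sqrt{b_j}$$
for every $j$ such that $U_j$ contains no grid point.

Given the covariates, these differences are independent. On $\Omega_X$, each is a sum of independent bounded variables with total variance at least $cb_j$. By the Berry--Esseen theorem, each inequality has conditional probability at most $1-c$, whatever the conditional mean. There are at least $cL$ inequalities, so
\begin{equation}\label{eq:quiet}
\PP\big(Q(z,u,J^\circ)\mid X_1,\dots,X_n\big)\leq n^{-c}\qquad\text{on }\Omega_X .
\end{equation}

\noindent{\it A small gain forces one of these events.} On $\Omega_0$, let $R=I\times J$ be weak with $\hat\Gamma(R)<\lambda$, and let $z\in[0,1]$ be within $6\om|I|$ of its left end $x$. Choose a power of two $u\in(|I|/8,|I|/4]$. Since $J$ has an interior grid point, there is $J^\circ\in\mathcal J$ in the closure of $J$ with $|J\setminus J^\circ|\leq2|J|/L^2$. We show that $Q(z,u,J^\circ)$ holds.

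We have $|U_j|\geq\sqrt\om\,u>|z-x|$. So $U_j\subset I$, and all points of $U_j$ are within $3|U_j|$ of $x$. By \eqref{eq:gain}, every left part $A$ of $R$ satisfies $|\sum_{X_i\in A}(Y_i-\bar Y_R)|\leq\sqrt{\lambda\,\#A}$. Write $A^\pm=U_j^\pm\times J$. If $U_j$ contains no grid point, $\eta$ has the same mean $q$ on $A^+$ and $A^-$. Taking differences of left parts gives
$$|W(A^\pm)+(q-\bar Y_R)\,\#A^\pm|\leq C\sqrt{b_j}.$$
Lemma \ref{lem:conc}(i) now gives $|q-\bar Y_R|\leq C\sqrt{L/b_j}$ and $|\#A^+-\#A^-|\leq C\sqrt{b_jL}$. Hence $|W(A^+)-W(A^-)|\leq C\sqrt{b_j}+CL$. By Lemma \ref{lem:conc}(iii), replacing $J$ by $J^\circ$ adds at most $C(\sqrt{b_j/L}+L)$. So $Q(z,u,J^\circ)$ holds for a suitable $C_1$.

\smallskip
\noindent{\it Case (A) of Lemma \ref{lem:loc}.} We can take $z\in\D$. The number of triples $(z,u,J^\circ)$ is polylogarithmic, and \eqref{eq:quiet} suffices.

\smallskip
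\noindent{\it Case (B).} There are now polynomially many possible points $z$. We compensate for this by using the optimality of the cut at $x'$, which is essentially determined by observations outside $R$.

Let $w$ be the power of two with $w\leq s-x'<2w$. Then $nw\geq\om^{-21}$. Choose $z=s-i\om w$, with an integer $1/\om\leq i\leq3/\om$, such that $0\leq x'-z\leq\om w$. Then $|z-x|\leq2\om|I|$. The interval $V=(z-w/2,z+w/2]$ lies in $I'$ and contains no grid point. Move the ends of $J'$ to the nearest points of $\D$, remove $[t-\om,t+\om]$, and call the resulting set $B$. Then $|B\triangle J'|\leq3\om$ and $|B|\geq\gamma/2$, and $B$ is disjoint from $J^\circ$.

Let $y_-$ and $y_+$ be the mean labels of the left and right children of $I'\times J'$. They differ, because isolating the leftmost observation already has positive gain. Put $\nu=(y_-+y_+)/2$ and $e=\mathrm{sign}(y_--y_+)$. A cut of maximal gain minimizes the residual sum of squares. So moving the cut to $y\in V$, while keeping the fitted values $y_\pm$, cannot decrease this sum. This means that
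$$e\sum_{X_i\in(x',y]\times J'}(Y_i-\nu)\leq0,\qquad-e\sum_{X_i\in(y,x']\times J'}(Y_i-\nu)\leq0,$$
empty sums being zero. Taking for $y$ the two ends of $V$, we obtain
$$|\nu-\bar\eta_{V\times J'}|\leq\mu:=C\sqrt{L/(nw)}.$$
Now replace $x'$ by $z$ and $J'$ by $B$. This changes the sets of summation by an area at most $4\om w$. By Lemma \ref{lem:conc}, with $\beta=C\sqrt{\om nwL}$, we have for all $y\in V$
\begin{equation}\label{eq:ballot}
\begin{aligned}
e\,W((z,y]\times B)&\leq\beta+\mu\,\#((z,y]\times B),\\
-e\,W((y,z]\times B)&\leq\beta+\mu\,\#((y,z]\times B).
\end{aligned}
\end{equation}
Moreover each half of $V\times B$ contains at least $\mu^{-2}$ observations.

For a fixed triple $(z,w,B)$, let $H(z,w,B)$ be the event that this last property holds and that \eqref{eq:ballot} holds for some sign $e$. Condition on which observations fall in $V\times B$ and on their abscissae. Their labels are then independent Bernoulli variables with parameter $\bar\eta_{V\times B}\in[\eta_0,\eta_1]$. The two lines of \eqref{eq:ballot} concern two independent random walks, so Lemma \ref{lem:ballot} gives
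$$\PP(H(z,w,B))\leq C(\beta\mu)^2\leq C\om L^2 .$$
Since $B\cap J^\circ=\emptyset$, the events $H(z,w,B)$ and $Q(z,u,J^\circ)$ involve disjoint sets of labels. They are thus independent given all the covariates. By \eqref{eq:quiet},
$$\PP\big(H(z,w,B)\cap Q(z,u,J^\circ)\cap\Omega_X\big)\leq C\om L^2n^{-c}.$$
There are at most $L^C/\om$ possible choices of $(z,w,B,u,J^\circ)$. A union bound ends the proof.
\end{proof}

\subsection{Proof of Proposition \ref{pr:grow}}

Assume $\eps<1$ and take $\delta=\eps/25$. We work on $\Omega_0$ and on the events of Lemma \ref{lem:chain}, for both axes, and of Lemma \ref{lem:noise}.

\smallskip
\noindent{\it Thin steps remove deviant rectangles.} Consider a thin step which removes $A$ from an active node $R$ of depth at most $1/\om$, and put $a=m(A)$. The node is weak, so $\hat G(R;A)\geq\lambda$. In particular $\#A\geq\lambda$. If $\#A>2a$ or $\#A<a/2$, then $|\#A-a|\geq\frac12\max(\#A,a)$, and $A$ is deviant.

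Otherwise $a\geq\lambda/2\geq1$. Since $a\leq m(R)/L^2$, we have $\#A\leq\#R/2$, and \eqref{eq:gain} gives
$$\Big|\sum_{X_i\in A}(Y_i-\bar Y_R)\Big|\geq\tfrac12\sqrt{\lambda a}.$$
By Lemma \ref{lem:signal}(ii), $|\bar\eta_A-\bar\eta_R|\leq C/\sqrt{aL}$. Also $|\bar\eta_R-\bar Y_R|\leq C\sqrt{L/m(R)}\leq C/\sqrt{aL}$. Hence $|W(A)|\geq\frac12\sqrt{\lambda a}-C\sqrt{a/L}$, and $A$ is again deviant.

\smallskip
\noindent{\it Depth of active nodes.} Suppose that a path of active nodes from the root has $\lfloor1/\om\rfloor$ steps. At most $CL^3$ steps are not thin, and the area can be halved at most $CL$ times. So the thin steps can be grouped into at most $CL^3$ runs of consecutive steps, in each of which all the nodes being cut have at least half the area of the first.

Within a run, the pieces removed on the left have the form $U_i\times J_i$, with the $U_i$ placed end to end. Let $J_0$ be the vertical interval of the first node, rounded outwards to multiples of $1/n$. Then $J_i\subset J_0$ and $|J_i|\geq|J_0|/4$, so Lemma \ref{lem:chain} applies. The same holds for the other three sides. The path has therefore at most $CL^5n^{\delta/2}<\lfloor n^\delta\rfloor$ steps, a contradiction. Thus all active nodes have depth less than $1/\om$.

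\smallskip
\noindent{\it Number of active nodes.} At each depth, at most $\gamma^{-2}$ nodes have a grid vertex in their interior. So there are at most $C/\om$ such active nodes, and at most $C/\om$ active nodes which are maximal among those with no interior vertex.

Let $I\times J$ be one of the latter, say with no grid point interior to $J$. By Lemma \ref{lem:shape}(i), this node and its active descendants are strong. By Lemma \ref{lem:signal}(i), they are all cut vertically. Each has a grid abscissa in its interior, so there are at most $1/\gamma$ of them at each depth. In total there are at most $C\om^{-2}$ active nodes.

Let $T$ be the subtree whose internal nodes are the active nodes. It has at most $C\om^{-2}\leq n^\eps$ leaves. On each leaf, $f^*$ is constant outside a set of area at most $\om^{-22}/n$. Hence $\inf_{f\in\F_T}l(f^*,f)\leq C\om^{-24}/n\leq n^{-1+\eps}$. \qed

\subsection{Proof of Proposition \ref{pr:prune}}

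Apply Lemma \ref{lem:conc}(i) to the pruning sample. For any tree $T$ and any $f\in\F_T$, the set $\{f\neq f^*\}$ is a disjoint union of at most $|\Tf|/\gamma^2$ rectangles on which $f^*$ is constant. Its area is at most $l(f^*,f)/h$. By the Cauchy--Schwarz inequality,
$$|P_{n'}(f)-P_{n'}(f^*)-l(f^*,f)|\leq\tfrac12l(f^*,f)+\alpha|\Tf|/n',\qquad\text{with }\alpha=C\log N .$$
This holds for all trees simultaneously, hence for both methods. The definition of $T_\alpha$ then gives
$$l(f^*,\hat f_{T_\alpha})\leq3\,l(f^*,f)+4\alpha|\Tf|/n'\qquad\text{for all }T\preceq T_{max},\ f\in\F_T .$$
The pruned sequence contains $T_\alpha$ and has $K\leq N$ elements. Condition on it, and let $P_{n_t}$ be the misclassification rate on the test sample. By Bernstein's inequality and MA$(h)$, with probability at least $1-1/N$, for all $k$,
$$|P_{n_t}(\hat f_{T_k})-P_{n_t}(f^*)-l(f^*,\hat f_{T_k})|\leq\tfrac12l(f^*,\hat f_{T_k})+C\frac{\log N}{n_t}.$$
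Therefore $l(f^*,\ef)\leq3\,l(f^*,\hat f_{T_\alpha})+C\log N/n_t$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Apply Proposition \ref{pr:grow} with $\eps/2$, and use the resulting subtree in Proposition \ref{pr:prune}. Since $\rho N\leq n\leq N$, the loss is at most $CN^{-1+\eps/2}\log N\leq N^{-1+\eps}$ for large $N$, outside an event of probability at most $N^{-c}$. \qed

\subsection{Proof of Theorem \ref{th:low}}

In this proof the constants depend on $h$ and $\eps$. Choose an integer $r$ with $\log_2(2r+1)/(2r)\leq\eps/3$, and put
$$M=3r+6,\qquad a=\frac{1-h}{4M},\qquad q=\frac{a^2}{1024}.$$
For $y\in[0,1]$, let $S_k(y)$ be the number of ones minus the number of zeros among its first $k$ binary digits. Let $\tau(y)$ be the first $k$ with $|S_k(y)|=M$; it is finite almost everywhere. The function $g=a(M+S_\tau)$ takes the values $0$ and $(1-h)/2$. Define
$$\eta(x)=\frac{1+h}2\ \text{ if }x^1\leq q,\qquad\eta(x)=g(x^2)\ \text{ if }x^1>q .$$
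Then MA$(h)$ holds and $f^*(x)=\mathbf{1}_{x^1\leq q}$. Let $\mathcal C$ be the compact set of numbers whose binary digits form successive groups of length $2r$, each containing exactly $r$ ones.

\smallskip
\noindent{\it Near $\mathcal C$, the cuts are horizontal.} Let $R=[0,1]\times J$, where $J$ is within distance $|J|$ of a point $y_0\in\mathcal C$. Choose a dyadic interval $U\subset J$ of length $2^{-k}\geq|J|/4$. Its points are within $8\cdot2^{-k}$ of $y_0$.

The digits of $y_0$ have no run longer than $2r$. So $y_0$ is at distance at least $2^{-j-2r-1}$ from both ends of its dyadic interval of length $2^{-j}$. Consequently, all points of $U$ share their first $\max(0,k-2r-5)$ digits with $y_0$. As $|S_i(y_0)|\leq r$ for all $i$, we get $|S_i|\leq3r+5<M$ on $U$ for all $i\leq k$. By optional stopping, the means of $g$ on the two halves of $U$ differ by $2a$.

It follows that the function $y\mapsto\int_{R\cap\{x^2\leq y\}}(\eta-\bar\eta_R)$ has a second difference of size $(1-q)a|U|\geq a|J|/8$ at the ends and the midpoint of $U$. Its absolute value is at least $a|J|/32$ at one of these three points, so $\Gamma(R)\geq a^2m(R)/256$. On the other hand, every vertical cut has population gain at most $q\,m(R)=a^2m(R)/1024$. By Lemma \ref{lem:conc}(ii), on $\Omega_0$, such a node is cut horizontally whenever $|J|\geq H:=CL/n$, for a large enough constant $C$.

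\smallskip
\noindent{\it The threshold is missed.} Let $E$ be the set of $y\in[0,1]$ within $H$ of $\mathcal C$. A proportion at least $1/(2r+1)$ of the groups of $2r$ digits contain $r$ ones. Considering the first $\lceil\log_2n/(2r)\rceil$ groups gives $|E|\geq cn^{-\eps/3}$.

On $\Omega_0$, for $y\in E$, the segment $[0,1]\times\{y\}$ lies in a node of height less than $H$. So every vertical cut which meets this segment is at the midpoint of the abscissae of two observations whose ordinates are within $H$ of $y$. Put $\zeta=n^{-\eps/3}$. For fixed $y$, the probability that such a midpoint lies within $\zeta$ of $q$ is at most $Cn^2H^2\zeta\leq CL^2\zeta$.

By Fubini's theorem and Markov's inequality, with probability tending to one, this happens for at most half of the ordinates $y\in E$. For the others, the segment $[q-\zeta,q+\zeta]\times\{y\}$ lies in a single leaf of $T_{max}$. Every classifier in every $\F_T$ then differs from $f^*$ on half of this segment. Its loss is at least $h\zeta|E|/2$, which exceeds $N^{-\eps}$ for large $N$. \qed

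\end{document}
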